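\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\prf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\eps}{\varepsilon}

\title{\small\bf A SHARP CRITERION FOR THE STABILITY OF ALL SUBCRITICAL\\
JACKSON NETWORKS OF GATED PROCESSOR SHARING QUEUES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider open single-class networks with Poisson arrivals and Markovian
routing in which every station uses gated processor sharing. Servers may have
different speeds, and job sizes are drawn independently at each visit from a
law $\nu$ on $(0,\infty)$ with finite mean. We prove that all such networks
with station loads below one are stable if and only if $\nu$ is new worse than
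used in expectation. For every other law we construct a subcritical network
whose population grows linearly with positive probability. For deterministic
job sizes, this can happen with every station load arbitrarily small and with
the sum of the loads arbitrarily close to one, which is best possible.
\end{abstract}

\section{Introduction}

Consider an open network of single server stations with one class of jobs,
Poisson arrivals and Markovian routing, in which each station uses gated
processor sharing. The jobs present at a station when its gate opens form a
batch and share the server equally. Each moves on as soon as its own service is
complete, and later arrivals wait until the whole batch has gone. Is the
network stable whenever every station has load less than one?

There is good reason to expect so. The policy is a hybrid of
First-In-First-Out (FIFO) and processor sharing, and for each of these the
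answer is yes, whatever the service time distributions. For FIFO see Baccelli
and Foss \cite{BF}, Meyn and Down \cite{MD} and Dai \cite{Dai}. For processor
sharing there is a product form stationary distribution \cite{BCMP,Kelly}.

Gated processor sharing has been studied at a single station, where stability
is not in question. Rege and Sengupta \cite{RS} and Avi-Itzhak and Halfin
\cite{AH} analyze versions with Poisson arrivals. Gromoll and Kochalski
\cite{GK}, whose model we use at each station, prove that its critical fluid
limit is periodic: the workload stays constant while the queue length
oscillates. In a network, this oscillation becomes the input of other stations.
We know of no earlier work on its effect on stability.

The classical unstable networks with loads below one are multiclass. Lu and
Kumar \cite{LK} and Rybko and Stolyar \cite{RySt} gave examples with
priorities, and Bramson \cite{B1} and Seidman \cite{Seid} gave examples with
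FIFO. Bramson \cite{B2} showed that the loads in an unstable FIFO network can
be arbitrarily small. There are more recent multiclass examples for preemptive
Last-In-First-Out (LIFO) \cite{B3}, least attained service \cite{Kruk} and
shortest remaining processing time \cite{CK}. For a single class, Bramson
\cite[Remark 3]{B3} observes that nonpreemptive policies that ignore service
times are stable, and asks about preemptive LIFO.

Our networks have a single class, so a server cannot favor one route over
another. The only possible source of instability is work spent on jobs that
have not yet been released. We determine exactly when this is harmless.
\emph{Every subcritical network with job size law $\nu$ is stable if and only
if $\nu$ is new worse than used in expectation} (NWUE), meaning that its mean
residual life is never below its mean. Equivalently, the queue length along the
periodic orbit of \cite{GK} is largest when the gate opens. For gamma and
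Weibull laws the condition is that the shape parameter be at most one. It fails
for all lognormal and all bounded laws. We also show that with deterministic
sizes, a network can be unstable although all its stations are lightly loaded
and the total load barely exceeds the capacity of one server.

The hard part is to exploit an arbitrarily small violation of the NWUE
condition. We run many stations in parallel on periodic orbits with rationally
independent frequencies. On rare occasions their phases align and produce an
isolated pulse. A line of stations multiplies the pulse by a fixed factor at
each step. Two copies of this device, each feeding the other, then drive each
other to infinity. Assembling a network from functional parts is an idea used
by Gamarnik and Katz \cite{GaKa} and, for adversarial arrivals, by
Bhattacharjee, Goel and Lotker \cite{BGL}. The final growing oscillation is in
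the spirit of \cite{RySt} and of the spiraling reflected paths of Bernard and
El Kharroubi \cite{BEK}. The stability half follows the method of \cite{Dai},
with a contraction argument like that of Harrison and Reiman \cite{HR}.

\subsection{Notation}

Write $a^+=a\vee0$, let $|\cdot|$ be the $\ell^1$ norm of a vector, and let
$\mathbf 1$ be the vector of ones. Processes are right-continuous. The
oscillation of a function on a set is its supremum minus its infimum there. For
$\eps>0$, $a\in\mathbb R$, a locally bounded function $f$ and $s\le t$, put
\[
 H^s_\eps(a,f)(t)=\bigl(a-\eps(t-s)\bigr)\vee
 \sup_{s\le s'\le t}\bigl(f(s')-\eps(t-s')\bigr),
 \qquad H_\eps f=H^0_\eps(f(0),f).
\]
Thus $H_\eps f$ is the smallest function above $f$ that never decreases at a
rate greater than $\eps$.

\section{Model and main results}

\subsection{Stochastic model}

Let $\nu$ be a probability measure on $(0,\infty)$ with finite mean, normalized
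to equal one. Atoms are allowed. A \emph{$\nu$-network} has stations
$1,\dots,J$. Jobs arrive from outside according to independent Poisson
processes $E_j$ with rates $\alpha_j\ge0$. At each visit to a station a job has
an independent size with law $\nu$, and server $j$ works at speed $\mu_j>0$. A
job finishing at $i$ goes to $j$ with probability $p_{ij}$, independently of
everything else, and leaves with probability $1-\sum_jp_{ij}$. The matrix
$P=(p_{ij})$ has spectral radius less than one, and $p_{jj}>0$ is allowed. Let
$\lambda$ solve $\lambda=\alpha+P^{\sf T}\lambda$, and assume all
$\lambda_j>0$. The load of station $j$ is $\rho_j=\lambda_j/\mu_j$. The network
is \emph{subcritical} if all $\rho_j<1$.

Whenever a station holds jobs but has no batch in service, all its jobs form a
new batch. The unfinished members of the batch share the server equally. When
events coincide, completions and routing are carried out before new batches are
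formed.

We draw the size of a job when its batch starts. The state $X(t)$ records the
residual sizes of the jobs in service and the numbers of waiting jobs, and $X$
is a strong Markov process. Let $Q_j(t)$ be the number of jobs at station $j$,
and let $\|X(t)\|$ be $|Q(t)|$ plus the sum of the remaining durations of the
batches in service.

Start the network empty. We call it \emph{stable} if the first time it is empty
again after the first arrival has finite mean. Then $X$ is positive recurrent
regenerative and has a stationary distribution. We say that the network
\emph{grows linearly} if
\[
 \mathbb P\Bigl(\liminf_{t\to\infty}|Q(t)|/t>0\Bigr)>0 .
\]
In that case, by regeneration, it almost surely empties only finitely often.

\subsection{The periodic orbit}

Let $G(x)=\nu((0,x])$ and $F(x)=\int (v\wedge x)\,\nu(dv)$. If $x^*$ is the
supremum of the support of $\nu$, then $F$ is an increasing homeomorphism from
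$[0,x^*)$ onto $[0,1)$. Define
\[
 g(\theta)=\theta-G(F^{-1}(\theta)),\quad \theta\in[0,1),
 \qquad \gamma=\sup g,\qquad \bar g=\int_0^1g(\theta)\,d\theta .
\]
When a fraction $\theta$ of the work in a large batch is done, about a fraction
$\theta-g(\theta)$ of its jobs have left. On the periodic orbit of \cite{GK}
with workload $w$, the queue length at phase $\theta$ is $w(1+g(\theta))$. The
function $G\circ F^{-1}$ is the inverse of the scaled total time on test
transform of reliability theory \cite{BC}.

The law $\nu$ is NWUE if $\int(v-x)^+\nu(dv)\ge\nu((x,\infty))$ for all
$x\ge0$. This says $F\le G$, and so
\[
 \nu\text{ is NWUE}\iff\gamma=0 .
\]
We will use the following immediate properties of $g$:
\begin{equation}\label{e.g}
 g(0)=0,\qquad -1\le g(\theta)\le\theta,\qquad
 g(\theta')\ge g(\theta)-(\theta-\theta')\quad\text{for }\theta'\le\theta .
\end{equation}
Extend $g$ to $\mathbb R$ with period one. Its variation over a period is at
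most $3$, so
\begin{equation}\label{e.bv}
 \int_0^1\sup_{|\theta'-\theta|\le h}|g(\theta')-g(\theta)|\,d\theta\le6h,
 \qquad h>0 .
\end{equation}

\subsection{Main results}

\begin{thm}\label{t.main}
Let $\nu$ be a probability measure on $(0,\infty)$ with mean one.
\begin{enumerate}
\item[(i)] If $\nu$ is NWUE, every subcritical $\nu$-network is stable. This
remains true if each station has its own NWUE law.
\item[(ii)] If $\nu$ is not NWUE, some subcritical $\nu$-network grows
linearly.
\end{enumerate}
\end{thm}

The network built for (ii) depends on $\nu$ and has loads close to one. For
deterministic sizes, high loads are not needed.

\begin{thm}\label{t.det}
For every $\nu$, a $\nu$-network with $\sum_j\rho_j<1$ is stable. If $\nu$ is
the point mass at $1$, then for each $\eta>0$ there is a $\nu$-network with
\[
 \max_j\rho_j\le\eta\qquad\text{and}\qquad\sum_j\rho_j\le1+\eta
\]
that grows linearly.
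\end{thm}

Section \ref{s.prelim} reduces each station to an approximate pathwise
equation. Sections \ref{s.stable} and \ref{s.unstable} prove the two parts of
Theorem \ref{t.main}, and Section \ref{s.det} proves Theorem \ref{t.det}. The
last section gives examples and discusses the scope of the results.

\section{Preliminary observations}\label{s.prelim}

For a subcritical network, set
\[
 R_{ji}=\frac{\lambda_ip_{ij}}{\lambda_j},\qquad
 \eps_j=\frac{\mu_j}{\lambda_j}-1>0,\qquad q_j=\frac{Q_j}{\lambda_j},\qquad
 y=(I-R)^{-1}q,\qquad x=Ry .
\]
The matrix $R$ has spectral radius less than one, and its $j$th row sums to
$1-\alpha_j/\lambda_j$. We call $\eps_j$ the \emph{slack} and $y_j$ the
\emph{level} of station $j$. The jobs now in the network will complete on
average $\lambda_jy_j$ more services at $j$. Since $y-x=q$, we have
$y_j\ge x_j\ge0$, and $y_j=x_j$ exactly when station $j$ is empty. Networks can
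be designed directly in these coordinates.

\begin{lem}\label{l.realize}
Every substochastic matrix $R$ with spectral radius less than one, together
with any positive slacks, arises from a subcritical $\nu$-network.
\end{lem}

\prf Let $\lambda^{\sf T}=\mathbf 1^{\sf T}(I-R)^{-1}$, so that
$\lambda_j\ge1$. Put $p_{ij}=\lambda_jR_{ji}/\lambda_i$,
$\alpha_j=\lambda_j(1-\sum_iR_{ji})$ and $\mu_j=(1+\eps_j)\lambda_j$. Then
$\sum_jp_{ij}=1-1/\lambda_i<1$ and $\lambda=\alpha+P^{\sf T}\lambda$. \eop

Construct the network from independent sequences attached to the stations. The
$k$th job to enter service at $j$ has size $v_{j,k}$, and $\Phi_{ij}(k)$ of the
first $k$ jobs completed at $i$ go to $j$. Let $\Omega(N,\zeta)$ be the event
that $|E_j(t)-\alpha_jt|\le\zeta(N+t)$ for all $j$ and $t$, and that
\[
 |\Phi_{ij}(k)-p_{ij}k|,\qquad
 \Bigl|\sum_{m\le k}1_{\{v_{j,m}\le a\}}-kG(a)\Bigr|,\qquad
 \Bigl|\sum_{m\le k}(v_{j,m}\wedge a)-kF(a)\Bigr|
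\]
are at most $\zeta(N+k)$ for all $i,j,k$ and $a\in[0,\infty]$. The strong law
holds uniformly in $a$ in both sums, by the Glivenko--Cantelli theorem in the
first and by monotonicity and the continuity of $F$ in the second. Hence
\begin{equation}\label{e.lln}
 \lim_{N\to\infty}\mathbb P(\Omega(N,\zeta))=1\qquad\text{for every }\zeta>0 .
\end{equation}

Fix a station and drop its index. Let $D(t)$ count its completions in $(0,t]$.
Call a time \emph{clean} if the station is empty or starts a batch at that
time. Let $\sigma$ be the first clean time, which is $0$ or the end of the
initial batch. For $t\ge\sigma$ define
\[
 \tau(t)=\text{the last clean time in }[0,t],\qquad b(t)=q(\tau(t)),\qquad
 \theta(t)=F(S(t)),
\]
where $S(t)$ is the service attained by each unfinished member of the current
batch. Let $l(t)$ be the total duration of that batch. When the station is
empty, set $b=\theta=l=0$.

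\begin{lem}\label{l.station}
Each subcritical network has a constant $C$ with the following property. Let
$\zeta\le1/C$ and suppose there are at most $N$ initial jobs. Write $\approx$
when two quantities differ by at most $C\zeta(N+t)$. Then, almost surely on
$\Omega(N,\zeta)$, every station satisfies the following.
\begin{enumerate}
\item[(a)] For $t\ge0$, $\;y(t)\approx y(0)+t-D(t)/\lambda$.
\item[(b)] For $t\ge\sigma$, $\;(1+\eps)(t-\tau(t))\approx b(t)\theta(t)$ and
$(1+\eps)l(t)\approx b(t)$.
\item[(c)] For $t\ge\sigma$,
$\;y(t)\approx H^\sigma_\eps(y(\sigma),x)(t)+b(t)g(\theta(t))$.
\item[(d)] If $x=(1-\beta)y+\beta f$, where $\beta\in(0,1]$ and $f\ge0$, then
$y\ge f$ and, for $t\ge\sigma$,
\[
 |y(t)-H^\sigma_\eps(y(\sigma),f)(t)|\le2\beta\sup_{[0,t]}y+C\zeta(N+t).
\]
\end{enumerate}
\end{lem}

\prf The constant $C$ may increase from line to line. We have
\[
 Q_j(t)=Q_j(0)+E_j(t)+\sum_i\Phi_{ij}(D_i(t))-D_j(t)\ge0 .
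\]
Applying the nonnegative matrix $(I-P^{\sf T})^{-1}$ gives
$\sum_jD_j(t)\le C(N+t)+C\zeta\sum_jD_j(t)$. So for small $\zeta$, at most
$C(N+t)$ services have started by time $t$. With $d_j=D_j/\lambda_j$ the same
identity now reads $q(t)\approx q(0)+(I-R)(t\mathbf 1-d(t))$, which proves (a).

The batch in service at $t$ uses $\lambda b$ consecutive terms of the size
sequence. The work done on it is $\mu(t-\tau)=\sum(v\wedge S(t))$, its total
work is $\mu l=\sum v$, and $\sum1_{\{v\le S(t)\}}$ of its jobs have left. This
proves (b). Since $S(t)<x^*$, it also gives
\begin{equation}\label{e.batch}
 (D(t)-D(\tau))/\lambda\approx b\,G(S(t))=b\theta-b\,g(\theta).
\end{equation}

Let $w$ be the continuous function with $w(\sigma)=y(\sigma)$ that has slope
$-\eps$ when the station is busy and slope $1$ when it is empty. The jobs
completed in $(\sigma,\tau]$ also use consecutive sizes, and they account for
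all the work done in that interval. So $(D(\tau)-D(\sigma))/\lambda$ is
$\approx$ the busy time in the interval multiplied by $1+\eps$, and (a) gives
$y(\tau)\approx w(\tau)$. Combining this with (a), (b) and \eqref{e.batch}, we
get
\begin{equation}\label{e.w}
 y(t)\approx w(t)+b(t)g(\theta(t)).
\end{equation}

Suppose that a function $f$ satisfies $w\ge f-e$ on $[\sigma,t]$, and $w\le
f+e$ at the empty times in $[\sigma,t]$. Then
\begin{equation}\label{e.sk}
 |w(t)-H^\sigma_\eps(y(\sigma),f)(t)|\le e .
\end{equation}
The lower bound on $w(t)$ holds because $w$ has slope at least $-\eps$. The
upper bound holds because the slope equals $-\eps$ after the supremum of the
empty times, or throughout if there are none.

By \eqref{e.batch}, $q(t)\ge b(1-\theta+g(\theta))-C\zeta(N+t)$. So
\eqref{e.w} gives $w\ge x-C\zeta(N+t)$, and $w\approx x$ at empty times. Now
(c) follows from \eqref{e.w} and \eqref{e.sk}. In case (d) we have
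$q=\beta(y-f)$. Hence $y\ge f$, with equality at empty times, and
$b\le\beta\sup_{[0,t]}y$. Apply \eqref{e.w} and \eqref{e.sk} again. \eop

The lemma and its proof are unchanged if each station has its own law, and
hence its own function $g$.

\section{Stability for NWUE laws}\label{s.stable}

We prove Theorem \ref{t.main}(i). Here $g\le0$ at every station.

\textbf{Pathwise contraction.} Let $h=(I-R)^{-1}\mathbf 1\ge\mathbf 1$. Then
$Rh=h-\mathbf 1\le\vartheta h$ for some $\vartheta\in(0,1)$. Put
$m(t)=\max_jy_j(t)/h_j$ and $\eps=\min_j\eps_j/h_j$.

Suppose $\|X(0)\|\le N$, so that $\sigma\le N$ at every station. Let $c\ge1$,
to be chosen shortly, and let $\delta\in(0,1)$. Take $\zeta$ so small that the
errors in Lemma \ref{l.station} are at most $\delta N$ on $[0,cN]$. The
constants $C_1,C_2,C_3$ below depend only on the network. On $\Omega(N,\zeta)$,
use part (a) of the lemma up to time $\sigma$ and part (c) afterward. Since
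$g\le0$ and $x_j\le\vartheta h_jm$, we obtain
\[
 m(t)\le H^0_\eps(C_1N,\vartheta m)(t)+\delta N,\qquad t\le cN .
\]
The function $\psi(t)=(C_1N-\eps t)^+$ satisfies $\psi(s)-\eps(t-s)\le\psi(t)$
for $s\le t$. Therefore $Z=\sup_{[0,cN]}(m-\psi)^+$ satisfies $Z\le\vartheta
Z+\delta N$, and
\[
 m(t)\le(C_1N-\eps t)^++\delta N/(1-\vartheta),\qquad t\le cN .
\]
By Lemma \ref{l.station}(b), every batch started by time $cN$ lasts at most
$C_2N$. Choose $c=1+C_1/\eps+C_2$. The batches in service at time $cN$ then
started after time $C_1N/\eps$. Using (b) once more gives $\|X(cN)\|\le
C_3\delta N$. By \eqref{e.lln}, $\|X(cN)\|/N\to0$ in probability, uniformly
over initial states of norm at most $N$.

\textbf{Return to the empty state.} The law of $X$ is unchanged if sizes and
routes are attached to jobs instead of stations. Then $\|X(t)\|$ is at most
$N+|E(t)|$ plus the total processing time of all visits not started by time
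zero, summed over the at most $N+|E(t)|$ jobs seen by time $t$. The
contributions of different jobs are independent and are stochastically
dominated by one integrable law. So the variables $\|X(cN)\|/N$, $N\ge1$, are
uniformly integrable, and there is an $N_0\ge1$ such that
\[
 \mathbb E_\xi\|X(c\|\xi\|)\|\le\|\xi\|/2
 \qquad\text{for all states with }\|\xi\|\ge N_0 .
\]
Some server works whenever the network is nonempty. By Markov's inequality, and
by forbidding arrivals for a while, we find $t_0,p>0$ such that from any state
of norm less than $N_0$ the network is empty at time $t_0$ with probability at
least $p$. For these states $\mathbb E_\xi\|X(t_0)\|$ is at most a constant
$C_4$.

Observe $X$ at successive times, waiting $c\|\xi\|$ from a state $\xi$ with
$\|\xi\|\ge N_0$ and $t_0$ otherwise. From any nonempty state, the function
\[
 \Psi(\xi)=2c\|\xi\|+p^{-1}(2cC_4+t_0)\,1_{\{\xi\text{ nonempty}\}}
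\]
decreases in expectation by at least the waiting time. So the mean time to
empty from $\xi$ is at most $\Psi(\xi)$. The state just after the first arrival
has integrable norm, and stability follows. \eop

\section{Instability for all other laws}\label{s.unstable}

Now assume $\gamma>0$. Since $g(\theta)\le\theta$, we have $\bar g<\gamma$. Put
$\Delta=(\gamma-\bar g)/3$. In this section, constants implied by $O(\cdot)$
depend only on $\nu$.

\subsection{The network}

We specify $R$ and the slacks, and appeal to Lemma \ref{l.realize}. Let $f$ be
a linear combination of levels of other stations, with nonnegative coefficients
whose sum is at most one. A \emph{plain station with input $f$} is one whose
row of $R$ gives $x=f$. A \emph{filter with input $f$} is one whose row gives
$x=(1-\beta)y+\beta f$, where $\beta>0$ is small. A filter is an ordinary gated
station that sends most jobs straight back to itself. By Lemma
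\ref{l.station}(d), this suppresses its oscillation. In both cases $y\ge f$.

Fix $\eta\in(0,\gamma/2)$. Let $n$ be the least positive integer for which
\[
 \kappa=4\Delta^{-1}(1+\gamma)^{-n}\le\eta^2 ,
\]
so that $n=O(\log(1/\eta))$. Put $Y=1/\kappa$, $\eps_0=\eta^2$ and
$T_0=1/\eta+Y/\eps_0$. For $k=1,\dots,n$ put
\[
 \eps_k=\frac{\eta}{T_{k-1}+2Y+2},\qquad
 T_k=T_{k-1}+\frac{Y}{\eps_k}+2Y+2 .
\]
Let $L=T_n$ and $K=\lceil L/\eta^2\rceil$. Choose numbers
$\omega_i\in(1+\frac{i-1}K,1+\frac iK)$, $i=1,\dots,K$, that are linearly
independent over the rationals. The parameter $r>0$ below, and then $\beta$,
will be chosen later.

A \emph{module} takes as its input the level $u$ of an outside station. It
consists of:
\begin{enumerate}
\item $K$ plain stations, the \emph{oscillators}, of which the $i$th has input
$u/\omega_i$, slack $r/(2\omega_i)$ and level $z_i$;
\item a filter with input
$z=\frac13\bigl(u+\frac1K\sum_i\omega_iz_i\bigr)$, slack $\eps_0$ and level
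$y_0$;
\item $n$ plain stations, of which the $k$th has input $y_{k-1}$, slack
$\eps_k$ and level $y_k$;
\item an \emph{output filter} with input $\kappa y_n$, slack $r$ and level
$u'$.
\end{enumerate}
The network consists of two identical modules, the output of each being the
input of the other. Call the two output levels $u_1$ and $u_2$. The matrix $R$
is substochastic. Following inputs from any station leads to an output filter,
whose row sum is less than one. So $R$ has spectral radius less than one and
defines a subcritical $\nu$-network.

\subsection{Response of one module}

This subsection is deterministic. Take a path of one module, with time and
levels divided by a common constant. This scaling does not change the slacks or
$\theta$. Call the path \emph{$\delta$-regular on $[0,T]$} if all its stations,
except possibly the output filter, start empty, if $u,u'\le1$, and if the
following hold on $[0,T]$. Each plain station satisfies
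\begin{equation}\label{e.plain}
 |y-H_\eps x-b\,g(\theta)|\le\delta,\quad
 |(1+\eps)(t-\tau)-b\theta|\le\delta,\quad |(1+\eps)l-b|\le\delta .
\end{equation}
Each filter, with input $f$, satisfies
\begin{equation}\label{e.filter}
 |y-H^0_\eps(y(0),f)|\le\delta .
\end{equation}
Finally, for $s\le t$,
\begin{equation}\label{e.u}
 -r(t-s)-2\delta\le u(t)-u(s)\le\kappa(t-s)+3\delta .
\end{equation}
Put
\[
 V=H_{r/2}u,\qquad c=V-u\in[0,1].
\]
Thus $c$ measures how far the input has fallen below its discounted maximum.
The module multiplies this fall by four.

\begin{prop}\label{p.module}
For each $\eta$ there is an $r_0>0$ such that, if $r,\delta\le r_0$, every path
that is $\delta$-regular on an interval $[0,T]$ satisfies
\[
 |u'-H^0_r(u'(0),4c)|=O(\eta\log(1/\eta))\qquad\text{on }[0,T].
\]
The number $r_0$ does not depend on $T$ or $\beta$.
\end{prop}

We prepare the proof with four lemmas. Assume throughout that
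$r\le\min_{0\le k\le n}\eps_k$ and $\delta\le\eta^2/6$. Extend all levels to
negative times by their values at zero, and regard the initially empty stations
as empty at those times. The supremum in $H_\eps f(t)$ may then be taken over
all $s'\le t$. The relations for these stations, and \eqref{e.u}, hold on
$(-\infty,T]$. All times below lie in this interval. Note that
\begin{equation}\label{e.Y}
 0\le z\le y_0\le y_1\le\dots\le y_n\le u'/\kappa\le Y .
\end{equation}
From \eqref{e.u} and the definition of $V$ we get, for $s\le t$,
\begin{equation}\label{e.V}
 -r(t-s)\le V(t)-V(s)\le\sup_{[s,t]}u-u(s),\qquad
 c(t)-c(s)\le r(t-s)+2\delta .
\end{equation}
So the increments of $u$, $V$ and $c$ over $[s,t]$ are $O(\eta^2(1+t-s))$.
Define the baseline
\[
 B=\tfrac13(u+V+\bar gc)=\tfrac13\bigl((1-\bar g)u+(1+\bar g)V\bigr)\in[0,1].
\]
The coefficients of $u$ and $V$ are nonnegative, so $B$ can only fall slowly:
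\begin{equation}\label{e.B}
 B(s)\le B(t)+r(t-s)+2\delta,\qquad s\le t .
\end{equation}
Consequently, if $\eps\ge r$, $a\ge0$ and $f\le Y$, then
\begin{equation}\label{e.forget}
 f\le B+a\ \text{ on }[t-Y/\eps,t]\quad\Longrightarrow\quad
 H_\eps f(t)\le B(t)+a+2\delta .
\end{equation}
Indeed, times before $t-Y/\eps$ contribute only negative terms to the supremum.

\begin{lem}\label{l.batch}
At a plain station, $|b-(H_\eps x-x)(\tau)|\le\delta$ and $l\le b+\delta$.
During a batch, $|\theta-(t-\tau)/l|\le2\delta/b$. Over a complete batch, the
time average of $b(g(\theta)-\bar g)$ is $O(\delta)$, and the supremum of
$b\,g(\theta)$ is at least $\gamma b-2\delta$.
\end{lem}

\prf At a clean time $\theta=0$ and $b=y-x$. So the first three claims follow
from \eqref{e.plain}, and the claim about the average then follows from
\eqref{e.bv}. During a batch, $\theta$ increases continuously from $0$ to a
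limit of at least $1-2\delta/b$. For any $\theta'\in[0,1)$ it therefore takes
the value $(\theta'-2\delta/b)^+$. By \eqref{e.g}, $g$ is at least
$g(\theta')-2\delta/b$ there. \eop

For the $i$th oscillator, $H_\eps x=V/\omega_i$. Hence
$\omega_ib_i=c(\tau_i)+O(\delta)$, its batches last at most $2$, and
$\omega_iz_i=V+\omega_ib_ig(\theta_i)+O(\delta)$. Since
$c(\tau_i(t))=c(t)+O(\eta^2)$,
\begin{equation}\label{e.z}
\begin{aligned}
 z-B&=\frac1{3K}\sum_i\omega_ib_i\,(g(\theta_i)-\bar g)+O(\eta^2)\\
    &=\frac c{3K}\sum_i(g(\theta_i)-\bar g)+O(\eta^2).
\end{aligned}
\end{equation}

\begin{lem}\label{l.band}
For all $t$,
\[
 B(t)-O(\eta)\le y_0(t)\le B(t)+\Delta\sup_{[t-T_0,t]}c+O(\eta).
\]
\end{lem}

\prf By \eqref{e.z}, $z\le B+\Delta c+O(\eta)$. The upper bound follows from
\eqref{e.filter} and \eqref{e.forget}. For the lower bound, \eqref{e.filter}
gives $y_0(t)\ge z(s)-\eta-\delta$ for $s\in[t-1/\eta,t]$. Average over this
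window, in which $B(s)=B(t)+O(\eta)$, and use the first line of \eqref{e.z}.
For each oscillator, complete batches contribute $O(\delta)$ to the average by
Lemma \ref{l.batch}. The at most two incomplete batches contribute $O(\eta)$,
and empty times contribute nothing. \eop

Fix $\eta_1=O(\eta)$, $\eta_1\ge0$, such that $y_0\ge B-\eta_1$, and put
\[
 \hat y_k=y_k-B+\eta_1\ge0,\qquad k=0,\dots,n .
\]
The next lemma produces a pulse followed by a long quiet period.

\begin{lem}\label{l.pulse}
There is an $\ell\ge L$, depending only on $\eta$ and the parameters fixed with
it, such that the following holds for all sufficiently small $r$ and $\delta$.
If $c(t)\ge2\eta$, there is an interval $[t_*,t_*+L]\subset[t-\ell,t]$ on which
$B$ has oscillation at most $\eta$, and for which
\[
 \hat y_0(t_*)\ge\Delta c(t)-O(\eta),\qquad
 \hat y_0=O(\eta)\ \text{ on }[t_*+T_0,t_*+L].
\]
\end{lem}

\prf Choose $\theta'\in[0,1)$ with $g(\theta')\ge\gamma-\eta/2$. By
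\eqref{e.g}, $\theta'>\eta/2$ and $g\ge\gamma-\eta$ on
$[\theta'-\eta/2,\theta']$. Let $\theta_*$ be the midpoint of this interval. By
Kronecker's theorem, every forward orbit of the linear flow with velocity
$(\omega_1,\dots,\omega_K)$ is dense in $\mathbb R^K/\mathbb Z^K$. By
compactness there is a $\Lambda$ such that every orbit, at some time in
$[0,\Lambda]$, has all its coordinates within $1/K$ of $\theta_*$.

Let $m$ be a large integer, put $\ell=m(\Lambda+L+2)$, and suppose that
$r\ell\le1/m$ and $\delta\le1/m$. Below, $o(1)$ tends to zero as $m\to\infty$
with $\eta$ fixed, uniformly over paths. Split $[t-\ell,t]$ into $m$ equal
intervals. Since $0\le u\le1$, the net increase of $u$ over one of them,
$\mathcal I=[t_1,t_1+\Lambda+L+2]$, is at most $1/m$. By the first inequality
in \eqref{e.u}, $u$ has oscillation $O(1/m)$ on $\mathcal I$. By \eqref{e.V},
so do $V$, $c$ and $B$, and
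\[
 c_0:=c(t_1)\ge c(t)-3/m\ge\eta .
\]

At every clean time of oscillator $i$ in $\mathcal I$, we have
$b_i=c_0/\omega_i+o(1)>0$. So the oscillator is never empty in $\mathcal I$,
and its batches starting there last $c_0/\omega_i+o(1)$. Their number is
bounded independently of $m$, and they cover the part of $\mathcal I$ after
$t_2=t_1+2$. On that part, Lemma \ref{l.batch} gives
\[
 \theta_i(t_2+c_0s)=\theta_i(t_2)+\omega_is+o(1)\pmod 1 .
\]
Fix $m$ large. Since $c_0\le1$, there is then a $t_*\in[t_2,t_2+\Lambda]$ such
that, modulo one and for all $i$,
\[
 \theta_i(t_*+c_0s)\text{ is within }2/K\text{ of }\theta_*+\omega_is,
 \qquad 0\le c_0s\le L .
\]

Take $s=0$. Since $2/K\le\eta/4$, every $g(\theta_i(t_*))$ is at least
$\gamma-\eta$. The first claim follows from \eqref{e.z} and $y_0\ge z$.

Now let $1/\eta\le c_0s\le L$, so that $1/\eta\le s\le L/\eta$. For each
$\omega\in(1+\frac{i-1}K,1+\frac iK)$, the phase $\theta_i(t_*+c_0s)$ is within
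$(s+2)/K\le2\eta$ of $\theta_*+\omega s$. By \eqref{e.bv} and periodicity,
\[
 \frac1K\sum_ig(\theta_i(t_*+c_0s))
 =\int_1^2g(\theta_*+\omega s)\,d\omega+O(\eta)=\bar g+O(\eta).
\]
Hence $z\le B+O(\eta)$ on $[t_*+1/\eta,t_*+L]$. The second claim follows from
\eqref{e.filter} and \eqref{e.forget}. \eop

Each of the $n$ stations in the line has gain essentially at most $1+\gamma$,
and an isolated pulse nearly attains this gain.

\begin{lem}\label{l.stage}
Let $1\le k\le n$ and $a\ge\eta_1$.
\begin{enumerate}
\item[(a)] If $\hat y_{k-1}\le a$ on $[t-(T_k-T_{k-1}),t]$, then $\hat
y_k(t)\le(1+\gamma)a+\eta$.
\item[(b)] Suppose that $B$ has oscillation at most $\eta$ on $[t_*,t_*+T_k]$,
that $\sup_{[t_*,t_*+T_{k-1}]}\hat y_{k-1}\ge h$, and that $\hat y_{k-1}\le a$
on $[t_*+T_{k-1},t_*+T_k]$. Then
\[
 \sup_{[t_*,t_*+T_k]}\hat y_k\ge(1+\gamma)h-\gamma a-5\eta .
\]
\end{enumerate}
\end{lem}

\prf Put $\hat w=H_{\eps_k}y_{k-1}-B+\eta_1$. By \eqref{e.plain} and Lemma
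\ref{l.batch},
\[
 |\hat y_k-\hat w-b\,g(\theta)|\le\delta,\qquad
 |b-(\hat w-\hat y_{k-1})(\tau)|\le\delta .
\]
By \eqref{e.Y} and Lemma \ref{l.batch}, batches last at most $Y+1$.

(a) By \eqref{e.forget}, $\hat w\le a+2\delta$ on $[t-Y-1,t]$, and this
interval contains $\tau(t)$. Since $\hat y_{k-1}\ge0$, we get $b(t)\le
a+3\delta$. So $\hat y_k(t)\le(1+\gamma)a+6\delta$.

(b) Let $\mathcal I=[t_*+T_{k-1},t_*+T_{k-1}+2Y+2]$. By the choice of $\eps_k$
and the bound on the oscillation of $B$, we have $\hat w\ge h-2\eta$ on
$\mathcal I$. The first half of $\mathcal I$ contains a clean time $\tau$, and
$b(\tau)\ge h-a-2\eta-\delta$. If a batch starts at $\tau$, it ends within
$\mathcal I$, and Lemma \ref{l.batch} gives
\[
 \sup_{\mathcal I}\hat y_k\ge h-2\eta+\gamma b(\tau)-3\delta .
\]
If the station is empty at $\tau$, then $b(\tau)=0$ and the value $\hat
y_k(\tau)$ gives the same bound. The claim follows since $\gamma\le1$ and
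$4\delta\le\eta$. \eop

\noindent\textbf{Proof of Proposition \ref{p.module}.} Fix $t$ and let
$c^*=\sup_{[t-L,t]}c$. By Lemma \ref{l.band}, $\hat y_0\le a_0$ on
$[t-L+T_0,t]$, where $\eta_1\le a_0=\Delta c^*+O(\eta)$. Define
$a_k=(1+\gamma)a_{k-1}+\eta$, so that $a_k\le(1+\gamma)^k(a_0+\eta/\gamma)$. By
Lemma \ref{l.stage}(a) and induction, $\hat y_k\le a_k$ on $[t-L+T_k,t]$. Since
$\kappa(1+\gamma)^n=4/\Delta$,
\begin{equation}\label{e.up}
 \kappa y_n(t)\le4\sup_{[t-L,t]}c+O(\eta).
\end{equation}

Next suppose $c(t)\ge2\eta$, and take $t_*$ from Lemma \ref{l.pulse}. Start the
same recursion from $a_0=O(\eta)$, with $a_0\ge\eta_1$. Then $\hat y_k\le
a_k=O((1+\gamma)^k\eta)$ on $[t_*+T_k,t_*+L]$. By Lemma \ref{l.stage}(b), the
numbers $h_k=\sup_{[t_*,t_*+T_k]}\hat y_k$ satisfy
\[
 (1+\gamma)^{-k}h_k\ge(1+\gamma)^{-(k-1)}h_{k-1}-O(\eta).
\]
Since $h_0\ge\Delta c(t)-O(\eta)$, it follows that
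\begin{equation}\label{e.low}
 \sup_{[t-\ell,t]}\kappa y_n\ge4c(t)-O(n\eta).
\end{equation}
This bound is trivial when $c(t)<2\eta$, so it holds for all $t$. Taking
$r\ell\le\eta$, we conclude from \eqref{e.up} and \eqref{e.low} that
$|H_r(\kappa y_n)-H_r(4c)|=O(n\eta)$. Now apply \eqref{e.filter} to the output
filter. \eop

\subsection{Two modules in a loop}

Measure time in units of $1/r$. Proposition \ref{p.module} then leads us to
study nonnegative, locally bounded functions $u_1,u_2$ such that, with
$V_i=H_{1/2}u_i$ and $c_i=V_i-u_i$,
\begin{equation}\label{e.loop}
 |u_i-H^0_1(u_i(0),4c_{3-i})|\le e\quad\text{on }[0,T],\qquad i=1,2 .
\end{equation}
For $s\le t\le T$, this gives $u_i(t)-u_i(s)\ge-(t-s)-2e$. Hence
$c_i(t)-c_i(s)\le(t-s)/2+2e$, and using \eqref{e.loop} again,
\begin{equation}\label{e.lip}
 -(t-s)-2e\le u_i(t)-u_i(s)\le2(t-s)+10e .
\end{equation}

\begin{lem}\label{l.loop}
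There is an absolute constant $\iota\in(0,1/20)$ with the following property.
Suppose that $u_1(0)=1$, that $u_2(0)\le\iota$, and that \eqref{e.loop} holds
for every $T$ with $e=\iota(1+T)$. Then $u_1(t)\vee u_2(t)\ge(1+t)/9$ for all
$t\ge2/3$.
\end{lem}

\prf Call continuous nonnegative functions $u_1,u_2,V_1,V_2$, with
$c_i=V_i-u_i$, an \emph{exact solution} if for all $s\le t$,
\begin{equation}\label{e.exact}
 V_i(t)=H^s_{1/2}(V_i(s),u_i)(t),\qquad u_i(t)=H^s_1(u_i(s),4c_{3-i})(t).
\end{equation}
Then $V_i\ge u_i\ge4c_{3-i}$. Moreover, $V_i$ has slope $-1/2$ wherever the
first inequality is strict, and $u_i$ has slope $-1$ wherever the second is
strict. We compute exact solutions from two kinds of initial values of
$(u_1,c_1,u_2,c_2)$.

\emph{First case: $(a,0,0,d)$ with $a>0$.} Necessarily $d\le a/4$. We have
$u_1>4c_2$ for small $t>0$. If $d<a/4$ this is by continuity. If $d=a/4$, then
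$4c_2\le4V_2=a-2t<a-t\le u_1$ for small $t>0$. As long as $u_1>4c_2$, we find
successively
\[
 u_1=a-t,\qquad c_1=t/2,\qquad u_2=2t,\qquad c_2=(d-5t/2)^+ .
\]
These formulas give $u_1>4c_2$ on $(0,a)$, so they hold on all of $[0,a]$. At
time $2a/3$ the state is $\frac a3(1,1,4,0)$.

\emph{Second case: within $1/30$ of $(1,1,4,0)$ in each coordinate.} Let
$a=u_1(0)$ and $d=c_1(0)$. As long as $u_1>4c_2$, we have $u_1=a-t$,
$c_1=d+t/2$, and
\[
 u_2=(u_2(0)-t)\vee(4d+2t),\qquad V_2=(V_2(0)-t/2)\vee(4d+2t).
\]
Thus $c_2\le(1/5-5t/2)^+$, and the formulas persist up to time $a$. At that
time $u_1=c_2=0$ and $u_2=a':=4d+2a\in[5.8,6.2]$. This is the first case with
the indices exchanged. So at time $a+2a'/3\in[4,6]$,
\[
 (u_2,c_2,u_1,c_1)=\tfrac{a'}3(1,1,4,0),\qquad a'/3>3/2,
\]
and $u_1\vee u_2\ge3$ until then.

Return to the functions in the lemma. Call a time $t$ \emph{good with scale
$m$} if $1+t\le12m$ and if, possibly after exchanging indices,
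$(u_1,c_1,u_2,c_2)(t)/m$ is within $1/30$ of $(1,1,4,0)$ in each coordinate.
We claim that for small $\iota$:
\begin{enumerate}
\item[(1)] the time $2/3$ is good with scale $1/3$;
\item[(2)] if $t$ is good with scale $m$, then some $t'\in[t+4m,t+6m]$ is good
with a scale $m'\ge3m/2$, and $u_1\vee u_2\ge2m$ on $[t,t']$.
\end{enumerate}
Suppose (2) fails along a sequence of examples with $\iota\to0$. The functions
$u_i(t+m\,\cdot)/m$ and $V_i(t+m\,\cdot)/m$ satisfy \eqref{e.exact} on $[0,6]$
up to errors of at most $36\iota$. By \eqref{e.lip} they are bounded and
asymptotically equicontinuous. So a subsequence converges uniformly to an exact
solution, which falls under the second case. This is a contradiction, since the
remaining requirement $1+t'\le18m\le12m'$ is automatic. Claim (1) follows in
the same way from the first case with $a=1$ and $d=0$.

Iterating (2) covers $[2/3,\infty)$. At any time $s$ in the interval $[t,t']$
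we have $u_1\vee u_2\ge2m\ge(1+s)/9$. \eop

\subsection{Proof of Theorem \ref{t.main}(ii)}

Choose $\eta$ so small that $\kappa\le\iota$ and the error in Proposition
\ref{p.module} is at most $\iota/4$. Take $r=\delta\le r_0\wedge1$ and
$\beta=\delta\kappa/4$. The network is now fixed.

The filter with level $u_1$ has row sum less than one, so it receives external
arrivals. There is therefore a constant $a$ such that, for every $N$, the
network reaches the following kind of state from the empty state with positive
probability. This filter holds $N$ jobs, exactly one of them is in service, its
remaining processing time is at most $a$, and all other stations are empty.
Restart time in such a state. By the strong Markov property and \eqref{e.lln},
it suffices to prove linear growth on $\Omega(N,\zeta)$ for one small $\zeta$
and all large $N$.

The initial level $N'=u_1(0)$ is a fixed positive multiple of $N$. The level of
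an empty station equals its input, so $u_2(0)=\frac23\kappa N'$. At the
nonempty filter $\sigma\le a$, and only one job leaves during $[0,\sigma]$. So
by Lemma \ref{l.station}(a), part (d) of that lemma holds there with $\sigma$
replaced by $0$, after enlarging $C$ and adding an error that does not depend
on $N$ or $t$. At every other station $\sigma=0$.

Put $\bar u_i(t)=u_i(N't/r)/N'$. Let $T\ge0$ and suppose that
\begin{equation}\label{e.apriori}
 \bar u_1\vee\bar u_2\le4(1+T)\quad\text{on }[0,T].
\end{equation}
Let $M=4N'(1+T)$, and consider the original time interval $[0,N'T/r]$. All
filters have levels at most $YM$ there, as in \eqref{e.Y}. So the term
$2\beta\sup y$ in Lemma \ref{l.station}(d) is at most $\delta M/2$. If $\zeta$
is small and $N$ is large, independently of $T$, all the other errors are at
most $\delta M/2$ as well.

After division of time and levels by $M$, both modules therefore satisfy
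\eqref{e.plain} and \eqref{e.filter}. Also $y_n(t)-y_n(s)\le t-s+\delta$ for
$s\le t$, by Lemma \ref{l.station}(a). Together with \eqref{e.filter} for the
output filters, this gives \eqref{e.u}. Both modules are thus $\delta$-regular.
By Proposition \ref{p.module}, $\bar u_1$ and $\bar u_2$ satisfy \eqref{e.loop}
on $[0,T]$ with $e=\iota(1+T)$.

It remains to verify \eqref{e.apriori}. Suppose that
\[
 T=\inf\{t:\bar u_1(t)\vee\bar u_2(t)\ge3(1+t)\}
\]
is finite. By Lemma \ref{l.station}(a), an upward jump of $\bar u_i$ at $T$ is
at most $1+T$ when $\zeta$ is small. So \eqref{e.apriori} holds for this $T$.
But then \eqref{e.lip} gives
\[
 \bar u_i(T)\le1+2T+10\iota(1+T)<3(1+T),
\]
which contradicts right-continuity. Hence \eqref{e.apriori} holds for every
$T$, and Lemma \ref{l.loop} shows that $u_1\vee u_2$ grows at least linearly.
Levels are bounded by a constant multiple of $|Q|$, so the proof is complete.
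\eop

\section{Deterministic job sizes}\label{s.det}

We prove Theorem \ref{t.det}. For the first assertion, attach to each external
arrival the total processing time of all its visits. The total remaining
processing time in the network decreases at rate at least one whenever it is
positive. It is therefore bounded by the workload of an M/G/1 queue with load
$\sum_j\rho_j<1$, whose busy period has finite mean.

\textbf{The network.} Now let all sizes equal one, so that the members of a
batch finish together. Take $p\le1/100$, $m=8/p$, $J\ge m+4$ and
$\Lambda=m+J-2$, and then $s>0$ with $24ms\le p/8$. Station $1$ takes time $m$
per job, and the other stations take time $1$. Jobs arrive at station $1$ at
rate $\alpha=(1+10p)s/\Lambda$ and follow the ring $1\to2\to\dots\to J\to1$,
with two exceptions. After station $1$ a job exits with probability $s$. After
station $J-1$ it skips station $J$ with probability $p$. Then
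$\lambda_j\le\lambda_1=(1+10p)/\Lambda$, so
\[
 \max_j\rho_j=(1+10p)m/\Lambda,\qquad \sum_j\rho_j\le(1+10p)(1+1/\Lambda).
\]
The required bounds hold if $p$ is small and then $J$ is large.

Say that a \emph{round of size $n$} starts when station $1$ begins a batch, the
network holds $n$ jobs, and at least $(1-2p)n$ of them are in that batch.
Restart time and the primitive sequences at such an instant. By Kolmogorov's
maximal inequality, the following hold with probability at least $1-C/n$, where
$C$ depends only on the network.
\begin{enumerate}
\item For $t\le10\Lambda n$, the number of arrivals by time $t$ is within $psn$
of $\alpha t$.
\item For $k\le2n$, at most $sk+psn$ of the first $k$ jobs completed at station
$1$ exit.
\item For $k\le3n$, the number of skips among the first $k$ jobs completed at
station $J-1$ is within $pn/20$ of $pk$.
\end{enumerate}
We show that on this event a round of size at least $(1+2ps)n$ starts before
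time $10\Lambda n$. For this purpose we may suppress arrivals after that time.
Call the $n$ initial jobs \emph{old} and the others \emph{new}. There are at
most $12sn$ new jobs.

\textbf{The old jobs gather.} The members of the initial batch at station $1$
that do not exit form the \emph{convoy}. It has at least $(1-3p)n$ jobs, and
they stay together until they leave station $J-1$, at a time
$t_1\ge(1-3p)\Lambda n$. At most $3pn$ jobs, old or new, are outside the
initial batch.

There is no overtaking along $1\to\dots\to J-1$. So before $t_1$, each job
starts service at station $1$ at most once and is served at most twice at any
other station. The jobs outside the initial batch thus use at most
$6pn(\Lambda+1)$ units of server time before $t_1$. This is less than
$(1-3p)n(J-2)$, which is a lower bound on the time that the convoy spends in
service at stations $2,\dots,J-1$. Hence at some moment the convoy is in
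service at a station $k\in\{2,\dots,J-1\}$ and all other stations are empty.

Just before the convoy leaves $k$, all remaining old jobs are therefore at $k$.
If $k<J-1$, those it leaves behind start at once in a batch of at most $3pn$
jobs. They reach $k+1$ before the convoy can finish there. By induction, all
remaining old jobs are at station $J-1$ just before $t_1$. Station $J$ is then
empty, since no job has overtaken the convoy.

\textbf{The old jobs merge.} At $t_1$ the batch containing the convoy splits.
Between $pn/2$ and $3pn/2$ of its jobs skip to station $1$. At least $n/2$ go
to station $J$, which then releases nothing before $t_1+n/2$.

Just before $t_1$, station $1$ holds only new jobs. So the skipping jobs enter
service at a time $t_2\le t_1+12msn$. Besides them, their batch can contain
only new jobs and jobs completed at $J-1$ during $(t_1,t_2]$. There are at most
$12msn$ of the latter. The batch therefore has at most $7pn/4$ jobs. It lasts
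at least $mpn/2=4n$. Let $t_3$ be the time at which it ends.

During $(t_1,t_3)$, station $1$ releases at most one batch, and that batch
contains no old job. So stations $J-1$ and $J$ together have at most
$2n+48sn\le3n$ units of work to do in this interval. All remaining old jobs
thus reach station $1$ before $t_3$. The batch starting there at $t_3$ contains
all jobs in the network except at most $7pn/4+12sn\le2pn$.

\textbf{The population grows.} Before $t_3$ the network is never empty, and
each job is served at most four times at each station. So
$t_3\le4(1+12s)(\Lambda+1)n<10\Lambda n$. The number of completions at station
$1$ in $(0,t_3]$ is at most $n+12sn+7pn/4\le(1+2p)n$, so at most $(1+3p)sn$
jobs exit. The number of arrivals is at least
\[
 \alpha(1-3p)\Lambda n-psn\ge(1+5p)sn .
\]
Hence a round of size at least $(1+2ps)n$ starts at $t_3$, and $|Q|\ge n/2$ on
$[0,t_3]$.

From the empty state, an arbitrarily large round starts with positive
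probability, since any number of jobs can arrive during the first service. The
sizes of successive rounds grow geometrically, so the failure probabilities
$C/n$ sum to less than one if the first round is large. When no round fails,
the time elapsed by the end of a round is at most a constant multiple of its
size. The network therefore grows linearly. \eop

\section{Discussion}

Laws with nonincreasing hazard rate are NWUE. So Theorem \ref{t.main}(i) covers
mixtures of exponentials with finite mean, and gamma and Weibull laws with
shape at most one. In the other direction, $F(x)/x\to1$ as $x\to0$, so any law
with $\liminf_{x\to0}G(x)/x<1$ falls under Theorem \ref{t.main}(ii). This
includes gamma and Weibull laws with shape greater than one, lognormal laws,
and every law with a positive minimum job size, however heavy its tail. A
bounded law also falls under (ii), since its mean residual life tends to zero
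at $x^*$.

Theorem \ref{t.main} classifies laws, not individual networks. It does not
decide the stability of a given network whose law is not NWUE, and the network
of Section \ref{s.unstable} is very large. We have not determined how few
stations suffice for a given law, or which laws besides the point mass allow
instability at arbitrarily small loads.

\begin{thebibliography}{99}
\small

\bibitem{AH} B. Avi-Itzhak and S. Halfin. Response times in gated M/G/1 queues:
the processor-sharing case. \emph{Queueing Systems} 4 (1989).

\bibitem{BF} F. Baccelli and S. Foss. Ergodicity of Jackson-type queueing
networks. \emph{Queueing Systems} 17 (1994).

\bibitem{BC} R. E. Barlow and R. Campo. Total time on test processes and
applications to failure data analysis. In \emph{Reliability and Fault Tree
Analysis}, SIAM, 1975.

\bibitem{BCMP} F. Baskett, K. M. Chandy, R. R. Muntz and F. G. Palacios. Open,
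closed, and mixed networks of queues with different classes of customers.
\emph{J. ACM} 22 (1975).

\bibitem{BEK} A. Bernard and A. El Kharroubi. R\'egulations d\'eterministes et
stochastiques dans le premier ``orthant'' de $\mathbb R^n$. \emph{Stochastics
Stochastics Rep.} 34 (1991).

\bibitem{BGL} R. Bhattacharjee, A. Goel and Z. Lotker. Instability of FIFO at
arbitrarily low rates in the adversarial queueing model. \emph{SIAM J. Comput.}
34 (2004).

\bibitem{B1} M. Bramson. Instability of FIFO queueing networks. \emph{Ann.
Appl. Probab.} 4 (1994), 414--431.

\bibitem{B2} M. Bramson. Instability of FIFO queueing networks with quick
service times. \emph{Ann. Appl. Probab.} 4 (1994), 693--718.

\bibitem{B3} M. Bramson. Instability of LIFO queueing networks.
arXiv:2105.00608 (2021).

\bibitem{CK} T. Chojecki and \L. Kruk. Instability of SRPT, SERPT and SJF
multiclass queueing networks. \emph{Queueing Systems} 101 (2022).

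\bibitem{Dai} J. G. Dai. On positive Harris recurrence of multiclass queueing
networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.}
5 (1995).

\bibitem{GaKa} D. Gamarnik and D. Katz. On deciding stability of multiclass
queueing networks under buffer priority scheduling policies. arXiv:0708.1034
(2007).

\bibitem{GK} H. C. Gromoll and K. D. Kochalski. Critical fluid limit of a gated
processor sharing queue. arXiv:2302.06796 (2023).

\bibitem{HR} J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an
orthant. \emph{Ann. Probab.} 9 (1981).

\bibitem{Kelly} F. P. Kelly. \emph{Reversibility and Stochastic Networks}.
Wiley, 1979.

\bibitem{Kruk} \L. Kruk. Instability of LAS multiclass queueing networks.
\emph{Oper. Res. Lett.} 49 (2021).

\bibitem{LK} S. H. Lu and P. R. Kumar. Distributed scheduling based on due
dates and buffer priorities. \emph{IEEE Trans. Automat. Control} 36 (1991).

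\bibitem{MD} S. P. Meyn and D. Down. Stability of generalized Jackson networks.
\emph{Ann. Appl. Probab.} 4 (1994).

\bibitem{RS} K. M. Rege and B. Sengupta. A single server queue with gated
processor-sharing discipline. \emph{Queueing Systems} 4 (1989).

\bibitem{RySt} A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic
processes describing the operation of open queueing networks. \emph{Problems
Inform. Transmission} 28 (1992).

\bibitem{Seid} T. I. Seidman. ``First come, first served'' can be unstable!
\emph{IEEE Trans. Automat. Control} 39 (1994).

\end{thebibliography}

\end{document}
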